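# The Oracle Complexity of Intersectional Fairness in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax-fair reinforcement learning (RL) seeks a mixture of policies that maximizes the reward of the worst-off group. Eaton, Hussing, Kearns, Roth, Sengupta and Sorrell reduce this problem to calls to an RL oracle and an optimization oracle over the group class $\mathcal G$. With $n$ states their reduction makes polynomially many calls, and the best oracle-efficient online learners bring the dependence down to about $\sqrt n$. We determine how much further it can fall. For Boolean groups and constant accuracy, the optimal number of calls is $\exp(\Theta(\sqrt{\log n\,\log\log|\mathcal G|}))$ whenever $\log^2 n\le\log|\mathcal G|\le n$. For quasi-polynomially many groups, this is below every power of $n$ and above every power of $\log n$. If group membership may be fractional, the optimal number is $n^{1/4}$, up to factors polylogarithmic in $n$ and $|\mathcal G|$. The lower bounds hold for randomized algorithms that make arbitrary dense, signed queries to both oracles.

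## 1 Introduction

Consider an agency that routes mobile clinics among neighborhoods and wants to serve every demographic group well, including groups defined by several attributes at once. It may have too many admissible policies to list, and too many groups. What it can do is run a planner on a single reward function, and run an auditor that finds a badly served group. Eaton et al. (2025) show that these two subroutines suffice to compute a minimax-fair mixture of policies.

How often must they be run? If the groups can be listed, multiplicative weights needs $O(\log|\mathcal G|)$ calls to the planner at constant accuracy. If the achievable reward distributions over the $n$ states are known, entropic mirror descent needs $O(\log n)$ calls to the auditor. Eaton et al. place *both* sides behind oracles, and their stated tabular bound grows as $n^6$. Replacing their regulator with the online learner of Haghtalab et al. (2022) gives roughly $\sqrt{n\log|\mathcal G|}$ rounds.

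We show that neither the logarithm nor the square root is the right answer. The answer depends on whether a state must lie entirely inside or outside each group.

### 1.1 Our Results

We give two lower bounds, each with a matching algorithm. Let $\ell=\ln(4n|\mathcal G|/\delta)$, where $\delta$ is the failure probability.

1. **Boolean groups.** For $\ln^2 n\le\ln|\mathcal G|\le n$, constant accuracy requires $\exp(\Omega(\sqrt{\ln n\,\ln\ln|\mathcal G|}))$ oracle calls. Even $n$ groups can require $\exp(\Omega(\sqrt{\ln n}))$ calls. Conversely, accuracy $\epsilon$ is achievable with
$$(\ell/\epsilon)^{O(1)}\exp\big(O(\sqrt{\ln n\,\ln(\ell/\epsilon)})\big)$$
calls and episodes. See Section 3.1.

2. **Fractional groups.** Suppose $g(s)\in[0,1]$ is the share of the population at state $s$ that belongs to group $g$. Then $\Omega((n/\ln^3n)^{1/4})$ calls are required, even with at most $n^2$ groups. Conversely, $n^{1/4}(\ell/\epsilon)^{O(1)}$ calls and episodes suffice. See Section 3.2.

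As in Eaton et al., the upper bounds do not depend on the horizon, the number of actions or the policy class. The hard instances have horizon two, known transitions, and a policy class that is accessible only through the RL oracle.

### 1.2 Related Work

#### 1.2.1 Fair and Constrained Reinforcement Learning

Eaton et al. build on the learner–regulator games of Agarwal et al. (2018) and Kearns et al. (2018). In their tabular algorithm, the regulator runs Follow the Perturbed Leader (FTPL; Kalai and Vempala, 2005) against a best-responding learner. The regulator's guarantee therefore has to hold against arbitrary policies. Our algorithms gain by also steering which policies the RL oracle returns.

#### 1.2.2 Oracle-Efficient Online Learning and Games

Syrgkanis et al. (2016) and Dudík et al. (2020) extend FTPL to contextual problems. On a domain of size $n$, Haghtalab et al. (2022) obtain regret $O(\sqrt{T\sqrt{dn}})$ for VC dimension $d$.

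Hazan and Koren (2016) show that $N\times N$ games with best-response oracles take time $\tilde\Theta(\sqrt N)$. Their queries are distributions, and writing a query takes time. Here a query may put a signed weight on every state at unit cost. Attias et al. (2026) and Wu (2026) study how limits on oracle calls affect regret and mistakes in online learning.

Suggala and Netrapalli (2020) and Giang-Tran and Shafiee (2026) solve saddle-point problems using linear optimization oracles for both players. Their bounds depend on the dimension or on Euclidean radii. We know of no earlier $o(\sqrt n)$ bound for our setting, nor of a lower bound superpolynomial in $\log n$ and $\log|\mathcal G|$.

#### 1.2.3 Sources of Our Techniques

Our outer loop maintains a synthetic distribution by multiplicative weights, as in Hardt and Rothblum (2010). Perturbing on sampled points follows Haghtalab et al. (2022) and Block et al. (2022), and the potential analysis follows Abernethy et al. (2014). Buzaglo and Hazan (2026) show that nearly leading hypotheses have a small disagreement region. We prove a variant and combine it with the isolation argument of Mulmuley et al. (1987).

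Lemma A.1 was suggested by the Steiner point argument of Bubeck et al. (2020). Our lower bounds reveal one level of a hidden chain at a time, in the tradition of Nemirovski and Yudin (1983).

## 2 Model and Preliminaries

An episodic MDP has states $\mathcal S$, actions $\mathcal A$, horizon $H$, rewards $r(s,a)\in[0,1]$ and a policy class $\Pi$. Let $X=\mathcal S\cup\{\bot\}$ and $n=|X|$. A mixture $D\in\Delta\Pi$ defines a distribution $p_D$ on $X$ by
$$p_D(s)=\frac1H\,\mathbb E_{\pi\sim D}\sum_{h}r(s_h,a_h)\mathbf 1[s_h=s],$$
with the remaining mass on $\bot$. One episode yields a sample from $p_D$: choose $h$ uniformly, output $s_h$ with probability $r(s_h,a_h)$, and otherwise output $\bot$.

We assume that $\mathcal P=\{p_D:D\in\Delta\Pi\}$ is compact, identify mixtures with their distributions, and write $\phi(w)=\max_{p\in\mathcal P}\langle p,w\rangle$.

A group is a vector $g\in[0,1]^X$ with $g(\bot)=0$. Its average reward is $\langle p_D,g\rangle$. A group is *Boolean* if it is $\{0,1\}$-valued, and we then also treat it as a set. Let $\mathcal G^+=\mathcal G\cup\{\mathbf 1_{\mathcal S}\}$.

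**Definition 2.1 ($\epsilon$-solution).** A point $p\in\mathcal P$ is an $\epsilon$-solution if
$$\min_{g\in\mathcal G}\langle p,g\rangle\ge\max_{p'\in\mathcal P}\min_{g\in\mathcal G}\langle p',g\rangle-\epsilon.$$

Eaton et al. also consider the *constrained problem*: maximize $\langle p,\mathbf 1_{\mathcal S}\rangle$ subject to $\langle p,g\rangle\ge\alpha$ for all $g\in\mathcal G$. When it is feasible, our algorithms solve it at the same cost, with additive error $\epsilon$ in the objective and the constraints.

### 2.1 Oracles

**Definition 2.2 (Lin-OPT oracle).** Given $w\in\mathbb R^X$, it returns a vector in $\arg\min_{g\in\mathcal G}\langle w,g\rangle$.

**Definition 2.3 (RL oracle).** Given $w\in\mathbb R^X$, it returns a policy in $\Pi$ that is optimal for the reward $(w(s)-w(\bot))\,r(s,a)$. This policy attains $\phi(w)$.

Both oracles are exact and break ties by a fixed rule that the algorithm does not control. They are the algorithm's only source of information about $\mathcal G$ and $\Pi$.

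Eaton et al. call their RL oracle only on reweightings by mixtures of groups. Our algorithms use other reweightings, and our lower bounds allow arbitrary reward functions. The *cost* of an algorithm is its number of oracle calls plus its number of episodes. The lower bounds count oracle calls alone.

## 3 Algorithms and Theoretical Results

We first give one reduction shared by both algorithms and one template shared by both lower bounds. We then specialize them to each type of group.

**A reduction to matching.** Fix a distribution $\mu$ on $X$. For a class $\mathcal C$ and a vector $f$, define
$$\operatorname{def}_{\mathcal C}(p)=\max_{g\in\mathcal C}\langle\mu-p,g\rangle,\qquad \operatorname{gap}(f)=\langle\mu,f\rangle-\phi(f).$$
A small deficit means that $p$ serves every group almost as well as $\mu$ does. A positive gap certifies that $\mu\notin\mathcal P$. Note that $\operatorname{gap}$ is concave.

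A *matcher* takes a distribution with $\min_x\mu(x)\ge\epsilon/n$. It returns $p\in\mathcal P$ and $f\in[0,1]^X$ such that, with probability at least $1-\delta$,
$$\operatorname{def}_{\mathcal G^+}(p)\le\operatorname{gap}(f)+\epsilon.$$

> **Algorithm 1 (Outer loop).** The input is a target $\alpha$ for each group and a target $\beta$ for $\mathbf 1_{\mathcal S}$. Start with $z$ uniform on $X$, and repeat $\lceil2\epsilon^{-2}\ln n\rceil$ times:
> 1. If some $g\in\mathcal G^+$ has $\langle z,g\rangle$ more than $\epsilon$ below its target, set $f=\mathbf 1-g$ and go to step 4.
> 2. Run the matcher on $\mu=(1-\epsilon)z+\epsilon\mathbf 1/n$ to obtain $(p,f)$.
> 3. Estimate $\operatorname{def}_{\mathcal G^+}(p)$ to within $\epsilon$. If the estimate is at most $4\epsilon$, return $p$.
> 4. Update $z(x)\propto z(x)e^{-\epsilon f(x)}$.

**Lemma 3.1 (Reduction).** *Suppose all matcher calls and estimates succeed. Any output of Algorithm 1 meets all targets to within $7\epsilon$. If some point of $\mathcal P$ meets all targets, the algorithm produces an output.*

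*Proof.* See Appendix A.2. ∎

Searching an $\epsilon$-grid for $\alpha$ (with $\beta=0$) gives an $8\epsilon$-solution. Searching for $\beta$ solves the constrained problem. This takes $O(\epsilon^{-3}\ln n)$ iterations in total, and each estimate needs $(\ell/\epsilon)^{O(1)}$ episodes and one Lin-OPT call. After rescaling $\epsilon$ and $\delta$, it therefore suffices to construct matchers.

**A template for hard instances.** Let $N$ be the largest power of two that is at most $n-2$. The MDP has a start state with reward $0$ and $N$ *sites* with reward $1$. Any other states are unreachable, and groups vanish outside the sites. Action $x$ leads from the start to site $x$, and $H=2$.

All our policies take the same fixed second action. A policy is thus a distribution $p$ on sites, and group $g$ receives average reward $\frac12\langle p,g\rangle$. Every reward function induces a linear function of $p$. The RL oracle reveals $p$ exactly, so episodes add no information.

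A *chain* is built from independent random lists $K_1,\dots,K_L$, called *keys*. Given its length, each key consists of independent uniform sites. Policies and groups have levels:

- For $1\le t\le L$, the policies of level $t$ are all distributions within total variation distance $\delta_t=\frac{L+1-t}{10L}$ of the empirical distribution of $K_t$.
- The only policy of level $L+1$ is the uniform distribution.
- Groups have levels $0,\dots,L$, and those of level $t$ vanish on $K_1,\dots,K_t$.

Let $\mathcal I_t$ consist of the policies and groups of level at most $t$, together with the random data defining them. We require $\mathcal I_{t-1}$ to be independent of $K_t,\dots,K_L$. The oracles break ties toward the lowest level, and then by a fixed rule within that level.

Fix a deterministic algorithm, and let it continue with dummy queries after producing its output. A *probe sequence* is a sequence $w_1,\dots,w_L$ in which $w_t$ is determined by $\mathcal I_{t-1}$ and is one of the first $t$ queries that the algorithm makes on $\mathcal I_{t-1}$. Let $a_t$ be the level of the answer to $w_t$ in $\mathcal I_{L+1}$.

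**Lemma 3.2 (Chains).** *Let $L\ge40$. Suppose that for every deterministic algorithm and probe sequence, the following hold together with probability at least $0.9$:*

1. *The oracles are correct, every key has length at least $600L^2\ln L$, and every group has mean at least $0.8$ over the sites.*
2. *The sum of $(a_t-t)_+$ over the Lin-OPT probes is at most $L/2$.*

*Then no randomized algorithm with at most $L/2$ oracle calls finds a $0.1$-solution with probability $2/3$ on every instance of the form $\mathcal I_L$ or $\mathcal I_{L+1}$.*

*Proof.* See Appendix A.3. ∎

### 3.1 Boolean Groups

A query can put weight on every site, so it can detect that a later group omits a key. To hide later groups, we give earlier ones choices that are worth more than anything the unseen keys offer. A group has only $\log|\mathcal G|$ bits of choice, so these choices must be renewed along the chain. We renew them at smaller and smaller scales.

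Take a complete $b$-ary tree of height $k$, and number its $L$ nodes in preorder. A node $v$ of height $j$ has *size* $s_v=L^{21(j+1)}$. Its key $K_v$ has length $s_v$ minus the total size of its children. It also has a *library* of $L^6$ lists $B_{v,i}$, each of length $s_v$. All entries are independent uniform sites.

Let $\mathcal F_0$ contain only the root. For $t\ge1$, let $\mathcal F_t$ be the set of nodes greater than $t$ whose parent is at most $t$. A group of level $t$ consists of all sites except those in $K_1,\dots,K_t$ and those in one library list for each $v\in\mathcal F_t$.

**Theorem 3.3 (Boolean lower bound).** *Let $n$ be sufficiently large and let $\ln^2n\le\ell_0\le n$. Finding a $0.1$-solution with probability $2/3$ on all instances with at most $e^{\ell_0}$ Boolean groups requires $\exp(\Omega(\sqrt{\ln n\ln\ell_0}))$ oracle calls. With at most $n$ groups, it requires $\exp(\Omega(\sqrt{\ln n}))$ calls.*

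*Proof.* See Appendix A.4. ∎

The matching algorithm recursively replaces the group class by classes whose members are closer together. A *cell* with *top* $I\subseteq X$ is a nonempty class of the form
$$\mathcal C=\{g\cap I:\ g\in\mathcal G^+\text{ takes prescribed values on a given set}\}.$$
Its *radius* is $\max_{g\in\mathcal C}\mu(I\setminus g)$. One Lin-OPT call optimizes any linear function over a cell: set the weights outside $I$ to zero, enforce the prescribed values with large weights, and compare the answer with $\mathbf 1_{\mathcal S}$.

Fix $\gamma\in(0,1)$ and integers $Q\ge1$ and $\Gamma\ge\max\{300,\ell/\gamma\}$. Set
$$K=\Gamma^6,\qquad T=\Gamma^{15},\qquad\omega=3\sqrt{K\ell},\qquad\eta=\frac{\omega}{\gamma T}.$$

> **Algorithm 2 (Child).** The input is a cell $\mathcal C$, a bound $\rho\in(0,1]$ on its radius, and distributions $q_1,\dots,q_{t-1}$. All draws are independent.
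> 1. For $i\le m=\lceil K/\rho\rceil$, draw $x_i\sim\mu$ and $\zeta_i$ with density $\frac12e^{-|\zeta|}$.
> 2. Select each $s<t$ with probability $K/T$. For each selected $s$, draw $y_s\sim q_s$ and $\xi_s$ uniform in $[0,\omega/K]$.
> 3. Find a maximizer $\hat g\in\mathcal C$ of
> $$F_t(g)=\eta\sum_{s<t}\langle\mu-q_s,g\rangle+\sum_i\zeta_ig(x_i)+\sum_{s\text{ selected}}\xi_sg(y_s).$$
> Let $W$ be the set of members of $\mathcal C$ that agree with $\hat g$ on all sampled points.
> 4. Set $I_0=\hat g$. For $j=1,\dots,Q$, set $I_j=I_{j-1}\cap g$, where $g\in W$ maximizes $\mu(I_{j-1}\setminus g)$.
> 5. Return the cell $\{g\cap I_Q:g\in W\}$ with top $I_Q$ if its radius is at most $\rho/Q$. Otherwise return $\{\hat g\}$ with top $\hat g$.

This takes $Q+2$ calls, and the child always has radius at most $\rho/Q$.

**Lemma 3.4 (Children control their parent).** *Fix any distributions $q_1,\dots,q_T$, with average $\bar q$. Let $\mathcal C_t$ be the output of Algorithm 2 on $q_1,\dots,q_{t-1}$. Then*
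$$\operatorname{def}_{\mathcal C}(\bar q)\le\frac1T\sum_{t=1}^T\mathbb E\operatorname{def}_{\mathcal C_t}(q_t)+9\gamma.$$

*Proof.* See Appendix A.5. ∎

For recursion depth $k$, take $\gamma=\epsilon/(12k)$, the least admissible $\Gamma$, $Q=\lceil(2n/\epsilon)^{1/k}\rceil$ and $M=\Gamma^9$.

> **Algorithm 3 (Boolean matcher).** At depth $j$, the input is a list of $M$ cells of radius at most $Q^{-j}$. The initial call has depth $0$ and $M$ copies of $\mathcal G^+$ with top $X$.
> 1. If $j=k$, let $f$ be the average of the indicators of the tops, and return $(\mathrm{RL}(f),f)$.
> 2. Otherwise, for $t=1,\dots,T$:
>    - Draw $M$ independent children. For each, choose an input cell uniformly and run Algorithm 2 with $\rho=Q^{-j}$ and $q_1,\dots,q_{t-1}$.
>    - Recurse on these children at depth $j+1$ to obtain $(p_t,f_t)$.
>    - Let $q_t$ be the empirical distribution of $\Gamma^5$ samples from $p_t$.
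> 3. Return the averages of the $p_t$ and of the $f_t$.

Every RL query made by this algorithm is an average of indicators of intersections of groups.

**Theorem 3.5 (Boolean upper bound).** *Algorithm 3 is a matcher of cost $(k\ell/\epsilon)^{O(k)}n^{1/k}$. Hence an $\epsilon$-solution can be found with probability $1-\delta$ at cost $(\ell/\epsilon)^{O(1)}\exp(O(\sqrt{\ln n\ln(\ell/\epsilon)}))$.*

*Proof.* See Appendix A.6. ∎

### 3.2 Fractional Groups

Fractional groups can give up their freedom of choice in small increments, which allows a much longer chain. Let $U\subseteq\{\pm1\}^N$ consist of the rows of the Sylvester–Hadamard matrix and their negatives. Give each key an independent Poisson length with mean $1200L^2\ln L$. Level $t$ has one group for each $u\in U$:
$$g_{t,u}(x)=\begin{cases}0&\text{if }x\in K_1\cup\dots\cup K_t,\\ \frac{19}{20}+c_tu(x)&\text{otherwise,}\end{cases}\qquad c_t=\frac{L-t}{20L}.$$

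**Theorem 3.6 (Fractional lower bound).** *Finding a $0.1$-solution with probability $2/3$ on all instances with at most $n^2$ fractional groups requires $\Omega((n/\ln^3n)^{1/4})$ oracle calls.*

*Proof.* See Appendix A.7. ∎

The matching algorithm perturbs both players. Perturbing the learner makes its mean response at most a constant multiple of a recent one, apart from a remainder of Euclidean norm $\tilde O(1/T)$. The regulator handles the first part with noise on samples from that recent response. It handles the remainder with isotropic noise, for which it can afford scale about $T/\sqrt n$. The two scales meet at $T\approx n^{1/4}$.

Set $\gamma=\epsilon/12$, $\lambda=10/\gamma$, $m=\lceil200\ell/\gamma^2\rceil$ and $J=\lceil\lambda\sqrt{2\ell}/\gamma\rceil$. Let
$$\sigma=\frac{\gamma T}{\sqrt{2\ln n}},\qquad\tau=\frac{\gamma T}{\sqrt{2n\ell}},$$
where $T$ is the least positive multiple of $J$ such that
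$$\frac{4J\ln n}{\gamma T}+\frac1n\le\gamma\tau.\tag{1}$$
Then $T\le n^{1/4}(\ell/\epsilon)^{O(1)}$. Let $M=\lceil\gamma^{-2}(\ell+\ln(6T))\rceil$. Below, $Z$ always denotes a fresh standard Gaussian vector. Define $\Phi(y)=\mathbb E\,\phi(y+\sigma Z)$, so that $\nabla\Phi(y)=\mathbb E\,\mathrm{RL}(y+\sigma Z)$. One RL call and one episode give a sample from $\nabla\Phi(y)$.

> **Algorithm 4 (Fractional matcher).** Write $\bar p_t=\nabla\Phi(g_1+\dots+g_t)$ and $y_t=\sum_{s\le t}(\mu-q_s)$. For $t=1,\dots,T$:
> 1. Let $t_0$ be the largest multiple of $J$ below $t$, and let $\nu=(\mu+\bar p_{t_0})/2$.
> 2. Let $g_t$ be the average of $M$ independent draws of $\arg\max_{g\in\mathcal G^+}\langle y_{t-1}+\xi,g\rangle$, where
> $$\xi=\tau Z+\frac{\lambda}{\sqrt m}\sum_{i=1}^m\zeta_i\mathbf 1_{\{x_i\}},\qquad x_i\sim\nu,\quad\zeta_i\sim\mathcal N(0,1).$$
> 3. Let $p_t$ be the average of $M$ independent draws of $\mathrm{RL}(g_1+\dots+g_t+\sigma Z)$. Let $q_t$ be the empirical distribution of one sample from each draw.
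>
> Return the average $p$ of the $p_t$ and the average $f$ of the $g_t$.

**Theorem 3.7 (Fractional upper bound).** *Algorithm 4 is a matcher. Hence, for fractional groups, an $\epsilon$-solution can be found with probability $1-\delta$ at cost $n^{1/4}(\ell/\epsilon)^{O(1)}$.*

*Proof.* See Appendix A.8. ∎

## 4 Conclusion and Future Work

For quasi-polynomially many Boolean groups, the tabular reduction of Eaton et al. can be improved to a subpolynomial number of oracle calls, but not to a polylogarithmic number. For fractional groups, the optimal exponent of the number of states is $1/4$.

**Limitations and Future Work.** The Boolean bounds match only up to a constant in the exponent. Our powers of $\ell/\epsilon$ are large, and both algorithms still manipulate vectors of length $n$. We make no claim about practical performance.

The lower bounds use a restricted policy class, and do not cover unrestricted policies with short horizons and few actions. In that regime, an oracle for action-dependent rewards lets the learner achieve regret $O(H^2\sqrt{T\log(|\mathcal S||\mathcal A|)})$ (Wang and Dong, 2020). We leave open the case of unrestricted policies and long horizons.

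## References

- Abernethy, Lee, Sinha, Tewari. Online linear optimization via smoothing. COLT 2014.
- Agarwal, Beygelzimer, Dudík, Langford, Wallach. A reductions approach to fair classification. ICML 2018.
- Attias, Hanneke, Ramaswami. Regret-oracle complexity tradeoffs in agnostic online learning. arXiv:2605.07155, 2026.
- Block, Dagan, Golowich, Rakhlin. Smoothed online learning is as easy as statistical learning. COLT 2022.
- Bubeck, Klartag, Lee, Li, Sellke. Chasing nested convex bodies nearly optimally. SODA 2020.
- Buzaglo, Hazan. Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.
- Dudík, Haghtalab, Luo, Schapire, Syrgkanis, Vaughan. Oracle-efficient online learning and auction design. JACM, 2020.
- Dümbgen, van de Geer, Veraar, Wellner. Nemirovski's inequalities revisited. Amer. Math. Monthly, 2010.
- Eaton, Hussing, Kearns, Roth, Sengupta, Sorrell. Intersectional fairness in reinforcement learning with large state and constraint spaces. arXiv:2502.11828, 2025.
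- Erdős. On a lemma of Littlewood and Offord. Bull. AMS, 1945.
- Giang-Tran, Shafiee. Projection-free algorithms for nonsmooth stochastic convex-concave saddle-point problems. arXiv:2609.35275, 2026.
- Haghtalab, Han, Shetty, Yang. Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.
- Hardt, Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS 2010.
- Hazan, Koren. The computational power of optimization in online learning. STOC 2016.
- Kalai, Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
- Kearns, Neel, Roth, Wu. Preventing fairness gerrymandering. ICML 2018.
- Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab., 1990.
- Mulmuley, Vazirani, Vazirani. Matching is as easy as matrix inversion. Combinatorica, 1987.
- Nemirovski, Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
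- Suggala, Netrapalli. Follow the perturbed leader: optimism and fast parallel algorithms for smooth minimax games. arXiv:2006.07541, 2020.
- Syrgkanis, Krishnamurthy, Schapire. Efficient algorithms for adversarial contextual learning. ICML 2016.
- Wang, Dong. Refined analysis of FPL for adversarial Markov decision processes. arXiv:2008.09251, 2020.
- Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

## A Appendix

### A.1 Standard Facts

We use Hoeffding's inequality and the following results.

- **(F1)** (Massart, 1990.) The empirical distribution function of $m$ independent samples deviates from the true one by more than $\kappa$ in sup norm with probability at most $2e^{-2m\kappa^2}$.
- **(F2)** (Erdős, 1945.) Let $d_1,\dots,d_M\ge\theta>0$. A uniformly random subset sum lies in a given half-open interval of length $\theta$ with probability at most $2^{-M}\binom M{\lfloor M/2\rfloor}\le(M+1)^{-1/2}$.
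- **(F3)** (Nemirovski; see Dümbgen et al., 2010.) Independent centered vectors $V_i\in\mathbb R^M$ with $M\ge3$ satisfy $\mathbb E\|\sum_iV_i\|_\infty^2\le2e\ln M\sum_i\mathbb E\|V_i\|_\infty^2$.
- **(F4)** The expected maximum of $M$ centered variables, each sub-Gaussian with variance proxy $s^2$, is at most $s\sqrt{2\ln M}$.
- **(F5)** Shifting a standard Gaussian vector by $v$ changes its law by at most $\|v\|_2/2$ in total variation.

### A.2 Proof of Lemma 3.1

For every $f\in[0,1]^X$ we have $|\langle\mu-z,f\rangle|\le\epsilon$. A returned $p$ has deficit at most $5\epsilon$, so $\langle p,g\rangle\ge\langle z,g\rangle-6\epsilon$ for all $g\in\mathcal G^+$. The test in step 1 gives the first claim.

Let $p^*\in\mathcal P$ meet all targets. We claim that every update has $\langle z-p^*,f\rangle>\epsilon$. This is immediate if $f$ comes from step 1. Otherwise the deficit exceeds $3\epsilon$, so $\langle\mu-p^*,f\rangle\ge\operatorname{gap}(f)>2\epsilon$, and the claim follows.

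By Hoeffding's lemma, each update changes $\mathrm{KL}(p^*\|z)$ by
$$\epsilon\langle p^*,f\rangle+\ln\mathbb E_{x\sim z}e^{-\epsilon f(x)}\le-\tfrac78\epsilon^2.$$
The divergence starts at no more than $\ln n$, so the algorithm returns before the loop ends. ∎

### A.3 Proof of Lemma 3.2

Fix the algorithm's random bits.

**Constructing the probes.** We maintain a list of queries, initially empty. Before step $t$, the list is an initial segment of the algorithm's queries on $\mathcal I_{t-1}$. Append the next query of that run and call it $w_t$. Then delete everything after the first entry whose answers in $\mathcal I_{t-1}$ and $\mathcal I_t$ differ, if there is one. Nothing is deleted at $t=1$. What remains is an initial segment of the queries on $\mathcal I_t$, and $w_1,\dots,w_L$ is a probe sequence.

Suppose $w_u$ is deleted at step $t\ge u$ because the answer to $w_s$ changed, where $s<u$. The new answer has level $t$, so $a_s\ge t\ge u$. Thus $u\in(s,a_s]$, and at most $\sum_s(a_s-s)_+$ entries are ever deleted.

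**RL probes.** Let $w=w_t$ be an RL probe, viewed as a vector on the sites, and let $w^*=\max_xw(x)$. For a distribution $p$, write $F_p(y)=p\{x:w(x)\le y\}$. Then $\langle p,w\rangle=w^*-\int_{-\infty}^{w^*}F_p(y)\,dy$. The maximum over the total variation ball of radius $\delta$ around $p$ is
$$w^*-\int_{-\infty}^{w^*}(F_p(y)-\delta)_+\,dy,\tag{2}$$
attained by moving the lowest $\delta$ of the mass to a maximizer of $w$.

The keys $K_t,\dots,K_L$ are independent of $w$. By (F1), a key of length at least $600L^2\ln L$ has its function $F$ within $1/(20L)$ of that of the uniform distribution, except with probability $2L^{-3}$. Consecutive radii differ by $1/(10L)$, including $\delta_{L+1}=0$. So (2) shows that level $t$ is at least as good as every later level.

Hence, when condition 1 holds, all RL probes have $a_t\le t$ outside an event of probability $2/L$.

**Conclusion.** With probability at least $0.85$, condition 1 holds, at most $L/2$ entries are deleted, and no probe has $a_t=L+1$. The final list then contains all the non-dummy queries made on $\mathcal I_L$, and each has the same answer on $\mathcal I_{L+1}$. The two runs therefore have the same output.

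This output cannot be correct for both instances. A valid output on $\mathcal I_L$ puts mass at most $0.1$ on sites outside the keys, so it gives a level-$L$ group average reward at most $0.05$. On $\mathcal I_{L+1}$, the uniform policy gives every group at least $0.4$. A correct algorithm fails on at least one of the two with probability at most $2/3<0.85$, a contradiction. ∎

### A.4 Proof of Theorem 3.3

**Parameters.** Take $b=\lfloor\ell_0^{1/400}\rfloor$ for the first claim and $b=2$ for the second. Let $k=\lfloor\sqrt{\ln N/(300\ln b)}\rfloor$. For large $n$ we have $b\ge2$ and $k\ge1$. Since $b^k\le L\le b^{2k}$, we get $\ln L=\Omega(\sqrt{\ln n\ln b})$.

The nodes of $\mathcal F_t$, for $t\ge1$, are children of $t$ or of its ancestors, so $|\mathcal F_t|\le kb$. Hence
$$|\mathcal G|\le(L+1)L^{6kb}\le b^{16k^2b}\le N^{b/18}.$$
This is at most $e^{\ell_0}$ in the first case and at most $n$ in the second.

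The total length of all lists is at most $L(L^6+1)L^{21(k+1)}\le L^{50k}\le N^{1/3}$. So no site is sampled twice, except with probability $N^{-1/3}$.

For a list $B$, let $w(B)$ be its total weight, counted with multiplicity. We define the group oracle to maximize the total weight of the removed lists, breaking ties within a library by index. When no site repeats, this is a correct Lin-OPT oracle. Keys have length at least $L^{21}$, and groups have mean at least $1-N^{-2/3}$. Condition 1 of Lemma 3.2 therefore holds with probability $1-o(1)$.

**The main estimate.** Let $Z_v$ be the concatenation of the keys in the subtree of $v$. It has length exactly $s_v$. Fix $j\le t\le L$ and $v\in\mathcal F_{t-1}$, and let $w$ be the $j$th query made on $\mathcal I_{t-1}$. We show that, with probability at least $1-4L^{-4}$,
$$\max_iw(B_{v,i})\ \ge\ w(Z_v)+\sum_{u}\max_i|w(B_{u,i})-w(Z_u)|,\tag{3}$$
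where $u$ ranges over the proper descendants of $v$.

Call $y$ an *upper $q$-quantile* of $Y$ if $\Pr[Y\ge y]\ge q\ge\Pr[Y>y]$. Let $\tau(w)$ be an upper $L^{-4}$-quantile of the weight of a fresh random list of length $s_v$.

*Step 1: the library reaches $\tau(w)$.* Condition on everything except the library of $v$. For a nonempty index set $A$ of size at most $L$, let $w^A$ be the $j$th query made when this library is cut down to the lists indexed by $A$.

Keeping the best list for each earlier query preserves all earlier answers, so $w=w^A$ for some $A$. For fixed $A$, the other lists are independent of $w^A$. There are at most $L^{6L}$ choices of $A$. For large $L$, it follows that
$$\Pr\Big[\max_iw(B_{v,i})<\tau(w)\Big]\le L^{6L}(1-L^{-4})^{L^6-L}\le L^{-4}.$$

*Step 2: the descendants contribute little.* Now condition on $\mathcal I_{t-1}$, which fixes $w$. All lists on the right of (3) are independent of $\mathcal I_{t-1}$.

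For a proper descendant $u$, let $Y_u,Y_u'$ be the weights of two independent random lists of length $s_u$. Let $\theta_u$ be an upper $L^{-11}$-quantile of $|Y_u-Y'_u|$. Put $\theta=\max_u\theta_u$, with $\theta=0$ if $v$ is a leaf. By a union bound over at most $L^7$ pairs $(u,i)$, the sum in (3) is at most $L\theta$, except with probability $L^{-4}$.

*Step 3: $w(Z_v)\le\tau(w)-L\theta$.* We have $w(Z_v)\le\tau(w)$ except with probability $L^{-4}$. This suffices if $\theta=0$.

Otherwise, choose $u$ with $\theta_u=\theta$. Then $w(Z_v)$ is a sum of $s_v/s_u\ge L^{21}$ independent copies of $Y_u$. Generate each copy by drawing an independent pair and choosing one member with a fair coin. The number $M$ of pairs whose members differ by at least $\theta$ is binomial with mean at least $L^{10}$. Consequently $\mathbb E(M+1)^{-1}\le L^{-10}$.

Condition on all the pairs, and on the coins of the pairs that differ by less than $\theta$. Applying (F2) and then Jensen's inequality, each half-open interval of length $\theta$ contains $w(Z_v)$ with probability at most $L^{-5}$. So $(\tau(w)-L\theta,\tau(w)]$ contains it with probability at most $L^{-4}$.

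Together, the three steps prove (3).

**Conclusion.** With probability at least $1-4/L$, inequality (3) holds for all of the at most $L^3$ triples $(t,j,v)$.

The subtrees rooted in $\mathcal F_{t-1}$ partition $\{t,\dots,L\}$. A group of level $t'\ge t$ removes $K_1,\dots,K_{t-1}$. Within the subtree of each $v\in\mathcal F_{t-1}$, it removes one of two things:

- a library list of $v$; or
- the list $Z_v$, with $Z_u$ replaced by a library list of $u$ for each $u\in\mathcal F_{t'}$ below $v$.

By (3), the best library list of $v$ weighs at least as much in both cases. Thus every Lin-OPT probe has $a_t\le t-1$, and Lemma 3.2 applies. ∎

### A.5 Proof of Lemma 3.4

We use $1\le\ell\le\Gamma$, $\gamma\ge1/\Gamma$ and $|\mathcal C|\le e^\ell$. Let $I$ be the top of $\mathcal C$.

**Size of the noise.** Let $m'\in\{m,m+1\}$ and $\lambda=\sqrt{\ell/K}\le1/2$. For $g\in\mathcal C$,
$$\mathbb E\,e^{\lambda\zeta_i(g(x_i)-\mathbf 1_I(x_i))}=1+\mu(I\setminus g)\frac{\lambda^2}{1-\lambda^2}\le e^{4\rho\lambda^2/3}.$$
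Since $\rho m'\le K+2$ and the $\zeta_i$ are centered,
$$\mathbb E\max_{g\in\mathcal C}\sum_{i\le m'}\zeta_ig(x_i)\le\frac\ell\lambda+\frac43\lambda\rho m'\le\omega.\tag{4}$$

**Thresholds.** Consider the score $F_t$ with $m'$ samples from $\mu$. Omit its term $\zeta_ig(x_i)$. Let $\theta_i\in[-\infty,\infty]$ be the best remaining score with $g(x_i)=0$, minus the best with $g(x_i)=1$. Then $\theta_i$ is independent of $\zeta_i$, and almost surely $\hat g(x_i)=\mathbf 1[\zeta_i>\theta_i]$.

For fixed $\theta$ we have $\mathbb E[\zeta_i\mathbf 1[\zeta_i>\theta]]=\frac12(1+|\theta|)e^{-|\theta|}$, which is zero when $\theta$ is infinite. So (4) gives
$$\sum_{i\le m'}\mathbb E\,e^{-|\theta_i|}\le2\omega.\tag{5}$$

Return to $m$ samples, and let $\mathcal N_a=\{g\in\mathcal C:F_t(g)\ge F_t(\hat g)-a\}$. Write $\mathrm{DIS}(\cdot)$ for the set of points on which the members of a class do not all agree. We show that each of three events fails with probability at most $\gamma$.

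**(a) $\mathcal N_{2\eta}\subseteq W$.** A member of $\mathcal N_{2\eta}$ can disagree with $\hat g$ at $x_i$ only if $|\zeta_i-\theta_i|\le2\eta$. As $e^{2\eta}\le2$, this has probability at most $4\eta\,\mathbb Ee^{-|\theta_i|}$.

Likewise, disagreement at a selected $y_s$ requires $\xi_s$ to fall in an interval of length $4\eta$ determined by the other variables. This has probability at most $4\eta K/\omega$, and at most $K$ indices are selected in expectation. By (5), the total failure probability is at most
$$8\eta\omega+\frac{4\eta K^2}{\omega}=\frac{72K\ell+4K^2}{\gamma T}\le5\Gamma^{-2}\le\gamma.$$

**(b) $W\subseteq\mathcal N_1$.** Fix $g,g'\in\mathcal C$ with symmetric difference $E$, and put $S=T\mu(E)+\sum_{s<t}q_s(E)$. If no sampled point lies in $E$, then $|F_t(g)-F_t(g')|\le\eta S$. Since $m\ge K$, the samples miss $E$ with probability at most $e^{-KS/T}$.

Take a union bound over the pairs with $\eta S>1$. Since $K/(\eta T)\ge\Gamma^{3/2}/3\ge3\Gamma$, the failure probability is at most $e^{2\ell-3\Gamma}\le\gamma$.

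**(c) $\mu(\mathrm{DIS}(\mathcal N_1))\le\gamma\rho$.** Draw an extra sample $x_{m+1}$. If it lies in $\mathrm{DIS}(\mathcal N_1)$, then $|\theta_{m+1}|\le1$ in the process with $m+1$ samples. By symmetry and (5),
$$\mathbb E\,\mu(\mathrm{DIS}(\mathcal N_1))\le\frac{2e\omega}{m+1}\le17\rho\sqrt{\ell/K}\le\gamma^2\rho.$$
Markov's inequality gives the claim.

**The child.** Suppose (a), (b) and (c) hold, so that $\mu(\mathrm{DIS}(W))\le\gamma\rho$. The sets $I_{j-1}\setminus I_j$ are disjoint subsets of $\mathrm{DIS}(W)$. By the greedy choice, each has measure at least $\max_{g\in W}\mu(I_Q\setminus g)$. The radius test in step 5 therefore passes.

Every $g\in W$ has $g\setminus I_Q\subseteq\mathrm{DIS}(W)$. Hence
$$\langle\mu-q_t,g\rangle\le\operatorname{def}_{\mathcal C_t}(q_t)+\gamma\qquad\text{for all }g\in\mathcal N_{2\eta}.\tag{6}$$
If one of the three events fails, (6) still holds with $2$ in place of $\gamma$.

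**The potential.** Let $\Psi_t=\mathbb E\max_{g\in\mathcal C}F_t(g)$ for $t\le T+1$. Any maximizer of $F_t(g)+\eta\langle\mu-q_t,g\rangle$ lies in $\mathcal N_{2\eta}$. The possible new term $\xi_tg(y_t)$ adds at most $\omega/T=\gamma\eta$ in expectation. By (6),
$$\Psi_{t+1}-\Psi_t\le\eta\big(\mathbb E\operatorname{def}_{\mathcal C_t}(q_t)+8\gamma\big).$$
By (4), $\Psi_1\le\omega=\gamma\eta T$. The noise has nonnegative mean on each fixed $g$, so $\Psi_{T+1}\ge\eta T\operatorname{def}_{\mathcal C}(\bar q)$. Summing over $t$ proves the lemma. ∎

### A.6 Proof of Theorem 3.5

We need two events in each round of each recursive call.

1. For all $g$ in the $M$ input cells and the $M$ children, $|\langle p_t-q_t,g\rangle|\le\gamma$. By Hoeffding's inequality, this fails with probability at most $4Me^{\ell-2\Gamma^3}$.
2. For *every* empirical distribution $q$ of $\Gamma^5$ points, the expected deficit of a random child at $q$ exceeds the average over the $M$ drawn children by at most $\gamma$. There are at most $n^{\Gamma^5}\le e^{\Gamma^6}$ such $q$. Given the past, this fails with probability at most $e^{\Gamma^6-\Gamma^7/2}$.

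Since $k\le\Gamma$, there are at most $kT^k\le\Gamma^{16\Gamma}$ rounds. All events thus hold with probability at least $1-e^{-\Gamma}\ge1-\delta$. Assume that they do.

We prove by downward induction that a call at depth $j$ returns $(p,f)$ with
$$\operatorname*{avg}_{\mathcal C\text{ in the input}}\operatorname{def}_{\mathcal C}(p)\le\operatorname{gap}(f)+12(k-j)\gamma.$$

At depth $k$ the radii are less than $\min_x\mu(x)$, so each cell consists only of its top. The left side is then $\langle\mu-p,f\rangle=\operatorname{gap}(f)$.

Let $j<k$. Lemma 3.4 holds for every sequence $q_1,\dots,q_T$, and so holds for the realized one. Apply event 1, Lemma 3.4, event 2 and event 1 again, in that order. This gives
$$\operatorname*{avg}_{\mathcal C\text{ in the input}}\operatorname{def}_{\mathcal C}(p)\le\frac1T\sum_t\operatorname*{avg}_{\mathcal C'\text{ drawn in round }t}\operatorname{def}_{\mathcal C'}(p_t)+12\gamma.$$
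The induction hypothesis and concavity of $\operatorname{gap}$ complete the step. At depth $0$, the inequality is the matcher guarantee.

The cost is $O(kT^kMQ)=(k\ell/\epsilon)^{O(k)}n^{1/k}$. Choose $k=\lceil\sqrt{\ln n/\ln(\ell/\epsilon)}\rceil$ and apply Lemma 3.1. ∎

### A.7 Proof of Theorem 3.6

Let $L=\lfloor c(N/\ln^3N)^{1/4}\rfloor$ for a small constant $c>0$. There are at most $2N(L+1)\le n^2$ groups. With probability $1-o(1)$, every key length is within a factor of two of its mean. The keys then cover $o(N)$ sites, and condition 1 of Lemma 3.2 holds.

Because the lengths are Poisson, each site belongs to each key independently, with a common probability $\rho\le1200L^2\ln L/N$. For large $n$, $\rho\le1/(40L)$.

Define the norm $\|w\|_U=\max_{u\in U}\langle w,u\rangle$. Orthogonality of the rows gives $\|w\|_U\ge\|w\|_2$. Since $\pm\mathbf 1\in U$, we also have $\|w\|_U\ge|\langle w,\mathbf 1\rangle|$.

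Condition on $\mathcal I_{t-1}$, and let $w=w_t$ be a Lin-OPT probe. To compare levels from $t-1$ on, we may set $w$ to zero on $K_1,\dots,K_{t-1}$. If this leaves $w=0$, then $a_t\le t-1$, so assume $w\ne0$.

Let $w^d$ be the restriction of $w$ to $K_t\cup\dots\cup K_{t-1+d}$. The minimum of $\langle w,g\rangle$ over level $t-1+d$ is
$$\tfrac{19}{20}\langle w-w^d,\mathbf 1\rangle-c_{t-1+d}\|w-w^d\|_U\ \ge\ \tfrac{19}{20}\langle w,\mathbf 1\rangle-c_{t-1+d}\|w\|_U-\|w^d\|_U.$$
This level can beat level $t-1$ only if $\|w^d\|_U>\frac d{20L}\|w\|_U$. We have $\mathbb Ew^d=\rho_dw$ with $\rho_d\le d\rho$. So beating level $t-1$ requires
$$\frac{\|w^d-\rho_dw\|_U}{d}>\frac{\|w\|_2}{40L}.\tag{7}$$

Fix $d_0$ with $1\le d_0\le L-t+1$. Let $h_x$ be the least $d\ge1$ with $x\in K_{t-1+d}$, or $\infty$ if there is none. Define independent centered vectors
$$V_x=\Big(w(x)u(x)\,\frac{\mathbf 1[h_x\le d]-\rho_d}{d}\Big)_{u\in U,\ d_0\le d\le L-t+1}.$$
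Since $\Pr[h_x=d]\le\rho$ for every finite $d$,
$$\mathbb E\|V_x\|_\infty^2\le w(x)^2\big(\mathbb E\max\{h_x,d_0\}^{-2}+\rho^2\big)\le\frac{3\rho\,w(x)^2}{d_0}.$$

The maximum of the left side of (7) over $d\ge d_0$ is $\|\sum_xV_x\|_\infty$. By (F3) and Markov's inequality,
$$\Pr[a_t\ge t-1+d_0]=O\Big(\frac{\rho L^2\ln N}{d_0}\Big).$$
Summing over $d_0$ gives $\mathbb E(a_t-t)_+=O(L^4\ln^3N/N)$, which is at most $1/100$ for small $c$. By Markov's inequality, condition 2 of Lemma 3.2 holds with probability at least $0.98$. That lemma completes the proof. ∎

### A.8 Proof of Theorem 3.7

**Lemma A.1.** *If $\|y-y'\|_\infty\le J$, then*
$$\big\|(\nabla\Phi(y')-5\nabla\Phi(y))_+\big\|_2\le\frac{2J\sqrt{2\ln n}}{\sigma}+\frac1n.$$

*Proof.* Let $\theta=(2\ln n)^{-1/2}\le1$, and take any $v\ge0$ with $\|v\|_2=\theta\sigma$. The function $\Phi$ is convex and $1$-Lipschitz in the sup norm. Therefore
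$$\langle\nabla\Phi(y'),v\rangle\le\Phi(y'+v)-\Phi(y')\le\Phi(y+v)-\Phi(y)+2J\le\langle\nabla\Phi(y+v),v\rangle+2J.$$

By a Gaussian change of measure,
$$\langle\nabla\Phi(y+v),v\rangle=\mathbb E[\Lambda\,\langle\mathrm{RL}(y+\sigma Z),v\rangle],\qquad\Lambda=e^{\langle Z,v\rangle/\sigma-\theta^2/2}.$$
The inner product inside the expectation lies in $[0,\|v\|_2]$. For a standard normal $G$,
$$\mathbb E[\Lambda\mathbf 1[\Lambda>5]]=\Pr[\theta G+\theta^2/2>\ln5]\le\Pr[G>1/\theta]\le1/n.$$
Hence $\langle\nabla\Phi(y')-5\nabla\Phi(y),v\rangle\le2J+\|v\|_2/n$. Maximizing over $v$ proves the lemma. ∎

Let $\bar g_t$ be the conditional mean of $g_t$. By Hoeffding's inequality, with probability at least $1-\delta$, the following hold for all $t$ and all $g\in\mathcal G^+$:
$$\|g_t-\bar g_t\|_\infty\le\gamma,\qquad|\langle p_t-\bar p_t,g\rangle|\le\gamma,\qquad|\langle q_t-\bar p_t,g\rangle|\le\gamma.$$
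Fix such a run. All expectations below are over fresh noise, with the vectors of the run held fixed.

**The learner.** By convexity, Jensen's inequality and (F4),
$$\sum_t\langle\bar p_t,g_t\rangle\ge\Phi(Tf)-\Phi(0)\ge T\phi(f)-\gamma T.\tag{8}$$

**One step of the regulator.** Let $\Psi_\nu(y)=\mathbb E\max_{g\in\mathcal G^+}\langle y+\xi,g\rangle$. In round $t$, write
$$\mu-\bar p_t=a-v,\qquad v=(\bar p_t-5\bar p_{t_0})_+.$$
Then $|a|\le10\nu$ coordinatewise. Lemma A.1 and (1) give $\|v\|_2\le\gamma\tau$.

Using the points $x_i$ that appear in $\xi$, define
$$\hat a=\frac1m\sum_i\frac{a(x_i)}{\nu(x_i)}\mathbf 1_{\{x_i\}}.$$
This is an unbiased estimate of $a$, and (F4) gives $\mathbb E\max_g|\langle\hat a-a,g\rangle|\le10\sqrt{2\ell/m}\le\gamma$.

Let $g^+$ be the oracle's maximizer of $\langle y_{t-1}+\hat a-v+\xi,g\rangle$. Given the $x_i$, adding $\hat a-v$ to $\xi$ amounts to shifting the standard Gaussian vector $(Z,\zeta)$ by a vector of norm at most $\|v\|_2/\tau+10/\lambda\le2\gamma$. By (F5), $\|\mathbb Eg^+-\bar g_t\|_\infty\le\gamma$. Therefore
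$$\begin{aligned}
\Psi_\nu(y_t)&\le\mathbb E\langle y_{t-1}+\hat a-v+\xi,g^+\rangle+2\gamma\\
&\le\Psi_\nu(y_{t-1})+\langle\mu-\bar p_t,\mathbb Eg^+\rangle+3\gamma\\
&\le\Psi_\nu(y_{t-1})+\langle\mu-\bar p_t,g_t\rangle+7\gamma.
\end{aligned}$$

**Summing the steps.** Let $\Psi_0(y)=\mathbb E\max_g\langle y+\tau Z,g\rangle$. By Jensen's inequality and (F4), for every $\nu$,
$$\Psi_0\le\Psi_\nu\le\Psi_0+\lambda\sqrt{2\ell}\le\Psi_0+\gamma J.$$
Also $\Psi_0(0)\le\tau\sqrt{2n\ell}=\gamma T$. The distribution $\nu$ is constant on each of the $T/J$ blocks of $J$ rounds. Writing $\bar q$ for the average of the $q_t$, we obtain
$$T\operatorname{def}_{\mathcal G^+}(\bar q)\le\Psi_0(y_T)\le\sum_t\langle\mu-\bar p_t,g_t\rangle+9\gamma T.$$

By (8), $\operatorname{def}_{\mathcal G^+}(\bar q)\le\operatorname{gap}(f)+10\gamma$. Replacing $\bar q$ with $p$ adds at most $2\gamma$, which proves the matcher guarantee. The cost is $O(TMm)\le n^{1/4}(\ell/\epsilon)^{O(1)}$, and Lemma 3.1 completes the proof. ∎
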